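# Optimal Parameter Selection in the Newton Bracketing Method: Sharp Iteration Bounds in One Variable

Claude

*Autonomous unpublished manuscript*

**Summary:** Each iteration of the Newton Bracketing (NB) method has a free parameter α. We determine how fast the bracket can be forced to shrink when α may depend on everything computed so far. For functions of one variable with $0<\mu\le f''\le N$ and $\kappa=N/\mu$, the best guaranteed long-run bracket ratio is exactly

$$\rho(\kappa)=4\Big/\Big(1+\sqrt{5+4/\sqrt\kappa}\Big)^2 .$$

The same holds in every dimension if $\kappa\le2$. For convex functions of one variable with a ν-Hölder derivative, given bounds on the initial bracket and the distance to a minimizer, the best deterministic rule needs $\ell+\big(\frac1{1+\nu}+o(1)\big)\ell/\log_2\ell$ iterations in the worst case for $\ell$ bits of accuracy. The best randomized rule needs $\ell+O(\log\ell)$ in expectation. All the lower bounds hold in every dimension.

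**Key words:** Newton Bracketing method, convex functions, lower bounds, worst-case complexity, Polyak step.

**AMS 2010 Subject Classification:** 90C25, 90C60, 49M15, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with minimum value $f_{\min}$. The **NB method** of Levin and Ben-Israel [7] keeps a point $x$ and a **bracket** $[L,U]$, where $U=f(x)$ and initially $L\le f_{\min}$. Write $\Delta:=U-L$ and $g:=\|\nabla f(x)\|$. An iteration selects $0<\alpha<1$ and aims at the level $M:=\alpha U+(1-\alpha)L$. Equivalently, it selects the **decrement** $m:=U-M\in(0,\Delta)$. The trial point is

$$\hat x:=x-\frac m{g^2}\nabla f(x),\qquad\text{at distance } d:=m/g \text{ from } x. \tag{1}$$

- **Case 1:** if $\delta:=U-f(\hat x)>0$, then $x_+:=\hat x$ and $L_+:=L$, so $\Delta_+=\Delta-\delta$.
- **Case 2:** otherwise $x_+:=x$ and $L_+:=M$, so $\Delta_+=m$.

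The method stops when $\Delta<\varepsilon$ or $g=0$. For $n=1$ the bracket always contains $f_{\min}$.

Ben-Israel and Levin [4] showed that, for a gradient with Lipschitz constant $N$, a suitable α guarantees an upper bound on the **bracket ratio** $\Delta_+/\Delta$ in a single iteration. That bound is at least $1-g^2/(2N\Delta)$, which can be arbitrarily close to 1. We ask what the best selection of α can guarantee over a whole run.

A **rule** selects $\alpha_k$, $k=0,1,\dots$, from ε, $L_0$, the parameters of the problem class, and the values and gradients of $f$ at $x_0$ and all earlier trial points. Its **cost** on a class is its worst-case number of iterations, or the worst-case expected number if the rule is randomized. We consider two classes.

- In $\mathcal S(\mu,N,B)$, $f$ is μ-strongly convex with $\mu>0$, $\nabla f$ is $N$-Lipschitz, and $\Delta_0\le B$.
- In $\mathcal H(\nu,N,R)$, where $0\le\nu\le1$, we have $\|\nabla f(x)-\nabla f(y)\|\le N\|x-y\|^\nu$ for $x\ne y$, a minimizer lies within $R$ of $x_0$, and $\Delta_0\le NR^{1+\nu}$.

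For $n=1$, Theorem 1 gives the least cost on $\mathcal S$ up to an additive constant depending on κ. Theorem 2 gives the first two terms of the least deterministic cost on $\mathcal H$, and shows that randomization removes the second term. The upper bounds come from one rule, described in Section 2. Section 5 extends the lower bounds to $n>1$. There we prove a matching upper bound only on $\mathcal S$ with $\kappa\le2$.

*Remark 1.* For $L=f_{\min}$ and $\alpha\to0$, (1) becomes the step of Polyak [10]. See [2] and [6] for worst-case studies of that step and its variants. For Newton's method on a convex equation, the inequality $\Delta_+/\Delta+g_+/g\le1$ and its use for counting iterations are known from Radzik [11]; see also [1]. Minimax rates for such equations are found in [13] when the slopes stay away from zero, which excludes the approach to a smooth minimum. Shortening a search interval by a tangent is used in [5] and [9]. Altering a function after observing the method is the technique of Nemirovsky and Yudin [8]. We know of no earlier bounds on the optimal selection of α.

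## 2 A rule for selecting α when $n=1$

Call Case 2 a **rejection**. Call Case 1 an **advance** if $f'$ keeps its sign, and a **crossing** if the sign is reversed. By convexity, $\delta\le m$ in Case 1, and

$$g_+\le g,\qquad g_+d\le\delta\qquad\text{in an advance.} \tag{2}$$

The rule is given a bound $R\in(0,\infty]$ on the distance to a minimizer and a strong convexity modulus $\mu\ge0$. It stores a width $w$, initially $R$. It also stores the slope $p$ and decrement $b$ with which the last crossing began, both initially $\infty$. Put $a_k:=(k+8)^{-2}$, so that $1-2a_k\ge\frac{31}{32}$ and $\sum a_k<\infty$.

> **Rule (R), iteration $k$.**
>
> **1** If $gw\le\varepsilon/4$, take a **closing step**, $m:=gw$. Otherwise take $m:=\min\{(1-2a_k)\Delta,\ \tfrac12gw,\ 2b\}$.
>
> **2** If there has been no crossing yet, multiply $m$ by a number $\xi_k\in[1,1+a_k]$.
>
> **3** Perform the NB iteration and update:
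> - rejection: $w_+:=\min\{d,\,2g/\mu\}$, which means $d$ if $\mu=0$;
> - advance: $w_+:=w-d-\delta/p$;
> - crossing: $w_+:=d-\delta/g$, $\ p_+:=g$, $\ b_+:=m$.

The deterministic rule has $\xi_k=1$. The randomized rule draws the $\xi_k$ independently and uniformly. In either case $m\le(1-a_k)\Delta$, so $m$ is admissible. No derivative is needed at a rejected point.

Let $z$ be the point at distance $w$ from $x$ in the descent direction.

**Lemma 1.** *A minimizer always lies between $x$ and $z$. After the first crossing,*

$$pw\le b,\qquad f(y)\ge U-p|y-z|\quad\text{for all } y \text{ between } x \text{ and } z. \tag{3}$$

*A closing step either stops the method or is the first crossing.*

*Proof.* Before the first crossing an advance leaves $z$ fixed. Any rejection gives $f(z_+)\ge U$, because strong convexity gives $f\ge U$ at distance $2g/\mu$ from $x$. This proves the first assertion up to the first crossing.

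From then on, let $x'$ be the point where the last crossing began, say $x'>x$. Then $f'\le p$ to the left of $x'$. We claim that $x<z\le x'$ and $f(z)\ge U$. The claim gives the first assertion and the second inequality of (3).

A rejection preserves the claim. In an advance, $\delta<p(w-d)$, so $z_+=z-\delta/p$ lies to the right of $x_+$, and $f(z_+)\ge U-\delta$. In a crossing, $\delta<gd$, and $z_+$ is the point where the tangent at the old $x$ has the value $U_+$. So every crossing establishes the claim. It also gives $p_+w_+=m-\delta\le b_+$, and $w$ does not increase afterwards.

A closing step reaches or passes $z$, so it is not an advance. After the first crossing it has $\hat x=z$ and is rejected. A rejected closing step gives $\Delta_+=m<\varepsilon$. ■

After the first crossing put $Q:=\max\{g,p\}$. It never increases, since a later crossing has $g_+\le p$. Call a step **short** if $m<\frac12gw$, and a state **regular** if $\Delta\ge\min\{gw,2pw\}$.

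**Lemma 2.** *Consider an iteration after the first crossing that does not stop the method.*

*(a) If $\Delta\ge pw$ and the iteration is not a short advance, then the next state is regular and $w_+\le d$.*

*(b) If the state is regular, so is the next one, and*

$$w_+Q_+^{1/4}\le\tfrac12\,wQ^{1/4}. \tag{4}$$

*(c) In a regular state, a short step requires $g>\frac{31}8p$.*

*Proof.* A rejection gives $\Delta_+=m\ge gw_+$.

In a crossing with $\Delta\ge pw$, (3) gives $\delta\le p(w-d)$, so $\Delta_+\ge pd\ge g_+w_+$. In a crossing with $\Delta\ge gw$, we have $\Delta_+\ge2m-\delta\ge2p_+w_+$.

In an advance,

$$g_+w_+\le gw-\delta,\qquad pw_+\le pw-\delta, \tag{5}$$

so regularity is preserved. If the advance is not short, then $d=w/2$ and $2pw_+=pw-2\delta$. This is at most $\Delta_+$ when $\Delta\ge pw$.

Except in a short advance, $w_+\le d\le w/2$. This proves (a), and all of (b) except (4) for a short advance.

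Now take a short step in a regular state. Either $m=2b\ge2pw$, or $m=(1-2a_k)\Delta<\frac12gw$. In the second case $\Delta<gw$, so $\Delta\ge2pw$. Thus $m\ge\frac{31}{16}pw$ in both cases, which gives (c) and $Q=g$. For a short advance put

$$t:=1-\frac{w_+}w=\frac dw+\frac\delta{pw}.$$

By (2), $g_+/g\le\delta/m\le\frac{16}{31}t$. Also $p/g=pd/m\le\frac{16}{31}t$. Hence $wQ^{1/4}$ is multiplied by at most $(1-t)(\frac{16}{31}t)^{1/4}$. The maximum, at $t=\frac15$, is less than $\frac12$. ■

The first crossing need not produce a regular state. We call the unbroken sequence of short advances that immediately follows it the **first run**. It may be empty.

**Lemma 3.** *Let the first crossing be iteration $k_1$, and let $p,b$ be the values that it sets.*

*(a) Every iteration of the first run has $m\ge\frac{31}{32}pw$ and $g>p$. Over the run,*

$$\sum\frac{g_+}g\le\Lambda:=\frac12+\frac{32}{31}\ln\frac1{a_{k_1}}. \tag{6}$$

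*(b) The iteration after the run either stops the method or produces a regular state with $Qw\le2b$.*

*Proof.* Just after the crossing, $\Delta-pw=\Delta_{k_1}-b\ge a_{k_1}\Delta_{k_1}$. By (5), this difference does not decrease during the run. Since $\Delta\ge pw$ and $b\ge pw$, a short step has $\frac12gw>m\ge\frac{31}{32}pw$, and hence $g>p$. By (2),

$$\frac{g_+}g\le\frac\delta m\le\frac\delta{2b}+\frac{32}{31}\,\frac\delta\Delta .$$

Here $\sum\delta\le b$ by (3), and $\sum\delta/\Delta\le\sum\ln(\Delta/\Delta_+)\le\ln(1/a_{k_1})$. This proves (a). Part (b) follows from Lemma 2(a), since $Q_+w_+\le Qd\le\max\{m,pw\}\le2b$. ■

The lower bounds use the fact that no choice of parameters overtakes Newton's method for the equation $f(x)=L$.

**Lemma 4.** *Let $y_0<\dots<y_J$ satisfy $f'(y_J)<0$ and*

$$f(y_j)+f'(y_j)(y_{j+1}-y_j)\le L\qquad(0\le j<J).$$

*Start the NB method at $y_0$ with lower bound $L$, using any parameters. As long as it runs, its first $J$ iterations are advances, with $x_k\le y_k$ and $\Delta_k\ge f(y_k)-L$ for $k\le J$. The mirror image also holds.*

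*Proof.* Let $x_k\le y_k$ with $k<J$. The tangent at $x_k$ is at most $f(y_k)$ at $y_k$, and its slope is at most $f'(y_k)$. It is therefore at most $L$ at $y_{k+1}$. At $\hat x$ it equals $M>L$. So $\hat x<y_{k+1}$ and $f'(\hat x)<0$. ■

## 3 Bracket reduction for strongly convex functions, $n=1$

Put $c:=1+\kappa^{-1/2}$, and let $r$ be the positive root of

$$cr^2+r=1. \tag{7}$$

Then $\rho:=\rho(\kappa)=r^2$. The arithmetic–geometric mean inequality with weights $cr^2$ and $r$ gives

$$\theta^{1-r}\gamma^{r}\le r^{2-r}(c\theta+\gamma)\qquad(\theta,\gamma\ge0). \tag{8}$$

The next lemma is an elementary bound on the symmetry coefficient of [3].

**Lemma 5.** *If $\mu\le f''\le N$ almost everywhere, then every advance satisfies*

$$c\Big(1-\frac\delta m\Big)+\frac{g_+}g\le1. \tag{9}$$

*Equality holds if $f''=N$ on the first fraction $\tau:=1/(1+\sqrt\kappa)$ of the step and $f''=\mu$ on the rest.*

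*Proof.* Let $\phi(t)$ be the value of $f$ at distance $t$ along the step. Then

$$m-\delta=\int_0^d(d-t)\phi''\,dt,\qquad \delta-g_+d=\int_0^dt\phi''\,dt.$$

The weight $d-t-\sqrt\kappa\,t$ changes sign at $t=\tau d$. Therefore

$$(m-\delta)-\sqrt\kappa\,(\delta-g_+d)\le\tfrac12d^2\big(N\tau-\mu\sqrt\kappa(1-\tau)\big)=0,$$

with equality in the stated case. This rearranges to (9). ■

*Example 1.* Let $f''=N$ on the rightmost fraction τ of $(r,1]$, and $f''=\mu$ on the rest of it. Extend this by $f''(rx)=f''(x)=f''(-x)$, and set $f(0)=f'(0)=0$. Then $f(rx)=r^2f(x)$. The mean of $f''$ on $(r,1]$ is $\sqrt{\mu N}$, so $f'(r^j)=r^j\sqrt{\mu N}$.

For the segment from 1 to $r$ put $m:=(1-r)f'(1)$ and $\delta:=(1-r^2)f(1)$. The equality case of Lemma 5 and (7) give $\delta=(1-r^2)m$, that is, $f(1)=(1-r)f'(1)$. By scaling, the tangent at $r^j$ vanishes at $r^{j+1}$. With $x_0=1$ and $L_0=0$, Lemma 4 gives

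$$\Delta_k\ge\rho^k\Delta_0\quad\text{for every sequence }\alpha_0,\alpha_1,\dots \tag{10}$$

*Remark 2.* The equality $L_0=f_{\min}$ is not essential. The first $k$ Newton iterates for the level $L_0$ depend continuously on $L_0$. So for fixed $k$, Lemma 4 gives $\Delta_k/\Delta_0\ge\rho^k-o(1)$ as $L_0\uparrow0$, uniformly in the parameters.

**Theorem 1.** *Let $n=1$, $0<\varepsilon\le B$, and*

$$T:=\frac{\log(B/\varepsilon)}{\log(1/\rho(\kappa))}.$$

*On $\mathcal S(\mu,N,B)$ every rule, deterministic or randomized, has cost at least $T$. The deterministic rule (R), with $R=\infty$ and the given μ, has cost at most $T+C(\kappa)$.*

*Proof.* For the lower bound, replace $f$ in Example 1 by $\lambda^2f(\cdot/\lambda)$ and start at λ, chosen so that $\Delta_0=B$.

In the upper bound, all constants depend only on κ. We use the standard inequalities

$$2\mu(U-f_{\min})\le g^2\le2N(U-f_{\min}).$$

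Lemma 1 gives $g\le Nw$. After the first crossing we also have $g\le\sqrt\kappa\,p$, because $p$ is the slope at a point with a larger value of $f$.

*Initial advances.* Suppose that iterations $0,\dots,k$ are advances. Iteration $i$ has $m=(1-2a_i)\Delta$, so (9) gives $c\Delta_+/\Delta+g_+/g\le1+4a_i$. By (8),

$$\Big(\frac{\Delta_k}{\Delta_0}\Big)^{1-r}\Big(\frac{g_k}{g_0}\Big)^{r}\le Cr^{(2-r)k}.$$

Since iteration $k$ is an advance, $d_k<g_k/\mu$, and so $\frac{31}{32}\Delta_k\le g_k^2/\mu$. Also $g_0^2\le2N\Delta_0$. Hence $(g_k/g_0)^2\ge\Delta_k/(3\kappa\Delta_0)$, and

$$\Delta_k\le C\rho^kB.$$

With a larger $C$, this also holds at the first iteration $k_0$ that is not an advance.

*Up to the first crossing.* If iteration $k_0$ is a crossing, its length is less than $2g_{k_0}/\mu$. If it is a rejection, the new width is at most $2g_{k_0}/\mu$. Note that $N(2g_{k_0}/\mu)^2\le8\kappa^2\Delta_{k_0}$.

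After a rejection, $\Delta\ge gw$ persists until the first crossing, so every non-closing step has $d=w/2$. Since $\rho\ge\frac14$, we get $gw\le Nw^2\le C\rho^kB$ at these iterations.

It follows that the method stops or crosses at an iteration $k_1\le T+O(1)$. If it crosses, the length $d_*$ of that step satisfies

$$Nd_*^2\le C\rho^{k_1}B. \tag{11}$$

From then on, $w\le d_*$ and $Q\le Nd_*$.

*The first run.* By Lemma 3(a) and (3), each iteration of the run has $m\ge\frac{31}{32}(U-f_{\min})\ge g^2/(3N)$. Thus $g_+\le g-\mu d\le(1-\frac1{3\kappa})g$. Each also begins with $p<g\le\sqrt\kappa\,p$, so the run has $O(1)$ iterations. By Lemmas 3(b) and 2(b), all states from one iteration later on are regular.

*Regular states.* We show that $gw\le Nd_*^2\rho^i$ after $i$ iterations from regular states. The function ρ increases with κ and equals $\frac13$ at $\sqrt\kappa=2+\sqrt3$.

If $\sqrt\kappa\le2+\sqrt3$, then $g<\frac{31}8p$, so no step is short by Lemma 2(c). Hence $gw\le Nw^2\le Nd_*^24^{-i}$.

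If $\sqrt\kappa>2+\sqrt3$, use $g\le Q^{2/5}(Nw)^{3/5}$ and (4):

$$gw\le N^{3/5}\big(wQ^{1/4}\big)^{8/5}\le Nd_*^2\,2^{-8i/5}\le Nd_*^2\,3^{-i}.$$

In both cases, (11) shows that a closing step occurs by iteration $T+O(1)$. It stops the method. ■

| κ | 1 | 2 | 4 | $7+\sqrt{48}$ | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho(\kappa)$ | 1/4 | 0.2773 | 0.3009 | 1/3 | 0.3621 | $(3-\sqrt5)/2$ |

**Table 1** The best guaranteed long-run bracket ratio for $n=1$

## 4 Bracket reduction without strong convexity, $n=1$

Put $\ell:=\log_2(NR^{1+\nu}/\varepsilon)$. By scaling we take $N=R=1$, so that $\varepsilon=2^{-\ell}$, $g_0\le1$ and $\Delta_0\le1$. Throughout this section ℓ is large.

*Example 2.* Put

$$J:=\lceil2\ell\rceil,\qquad y_j:=\frac j{3\ell},\qquad \theta:=\frac12\Big(1-\frac1\ell\Big),\qquad G_j:=\ell^{-3}\theta^j.$$

Define $f_0$ by $f_0(0)=G_0/(3\ell)$ and the following continuous derivative.

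- For $x\le0$, it equals $-G_0$.
- On $[y_j,y_{j+1}]$ with $j<J$, it rises linearly from $-G_j$ to $-G_{j+1}$ over the first fraction $4/(\ell+1)$, and is then constant.
- On $[y_J,y_{J+1}]$ it rises linearly to 0, and it stays 0 afterwards.

For $j<J$, the mean of $|f_0'|$ on $[y_j,y_{j+1}]$ is $(\theta+1/\ell)G_j=(1-\theta)G_j$. Hence $f_0(y_j)=G_j/(3\ell)$ for $j\le J$, and the tangent at $y_j$ vanishes at $y_{j+1}$. The minimum $\frac12f_0(y_J)>0$ is attained at $y_{J+1}\le1$.

The oscillation and the Lipschitz constant of $f_0'$ are both at most $\frac12$. So, with $x_0=0$ and $L_0=0$, the problem belongs to $\mathcal H(\nu,1,1)$ for every ν. For any parameters, Lemma 4 gives

$$\Delta_k\ge\frac{\theta^k}{3\ell^4}\ge2^{-k}\ell^{-5}\qquad(k\le J). \tag{12}$$

Since $\theta\ge\frac13$, we also have

$$\ell f_0\le|f_0'|\le9\ell f_0\quad\text{on }[0,y_J]. \tag{13}$$

**Theorem 2.** *Let $n=1$ and $0\le\nu\le1$. As $\ell\to\infty$, the least cost on $\mathcal H(\nu,N,R)$ is*

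*(a) for deterministic rules,*

$$\ell+\Big(\frac1{1+\nu}+o(1)\Big)\frac\ell{\log_2\ell};$$

*(b) for randomized rules, $\ell+O(\log\ell)$, where the error term may have either sign.*

*Rule (R), with the given $R$ and $\mu=0$, attains both bounds. The lower bounds use only problems with $L_0<f_{\min}$.*

*Proof of the lower bounds.* By (12), every sequence of parameters needs at least $\ell-5\log_2\ell$ iterations on $f_0$. This is the lower bound in (b). For (a), we let the rule spend almost that many iterations, and then make one of its steps land on a steep opposite slope.

*Choice of the step.* Fix a deterministic rule. We may assume that it stops on $f_0$ within $J\le3\ell$ iterations, since otherwise the bound holds. Put

$$W:=\frac{\ell}{(\log_2\ell)^2},\qquad \sigma:=\frac W{6\ell},\qquad \eta:=\frac\sigma{9\ell}.$$

The iterations with $\Delta_k\ge2\varepsilon$ and $\Delta_{k+1}<2^{W+1}\varepsilon$ are consecutive, and the product of their bracket ratios is less than $2^{-W}$. So one of them has ratio at most $2^{-W/(3\ell)}\le1-\sigma$. Fix such an iteration $k$, with data $\Delta,g,m,d$.

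By (13), $d<1/\ell$, and so $\Delta_{k+1}\ge e^{-9}\Delta$. Together with (12), (13) and $m\ge\delta$, this gives

$$k\ge\ell-O(W),\qquad 2\varepsilon\le\Delta\le2^{-\ell+O(W)},\qquad m\ge\sigma\Delta,\qquad d\ge\eta. \tag{14}$$

Let $K$ be the largest integer with $\eta^{(1+\nu)K+1}\ge32\Delta$. Since $\log_2(1/\eta)=(1+o(1))\log_2\ell$,

$$K=\Big(\frac1{1+\nu}+o(1)\Big)\frac\ell{\log_2\ell}. \tag{15}$$

*The altered function.* Put $t_K:=x_k+d$ and $s_0:=0$. For $1\le i\le K$ put

$$h_i:=\tfrac14\eta^{i-1}d,\qquad t_{i-1}:=t_i-h_i,\qquad s_i:=\Delta/h_i.$$

Then $x_k+d/2\le t_0<1$ and $s_{i-1}\le\eta s_i$. Let $f=f_0$ on $(-\infty,x_k]$, and continue $f'$ as follows.

- On $[x_k,t_0]$, it rises linearly from $-g$ to 0.
- On $[t_{i-1},t_i]$, it equals $s_{i-1}$ up to $t_i-\eta h_i$, and then rises linearly to $s_i$.
- Beyond $t_K$, it equals $s_K$.

The function $f$ is convex and has the minimizer $t_0$. The negative part of $f'$ has oscillation and Lipschitz constant at most $\frac12$, because $2g/d\le18\ell\Delta/\eta\to0$. So its ν-Hölder constant is at most $\frac12$.

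The positive part has oscillation $s_K\le4\Delta\eta^{-K}$ and Lipschitz constant at most $s_K^2/(\eta\Delta)$. Its ν-Hölder constant is therefore at most

$$s_K^{1+\nu}(\eta\Delta)^{-\nu}\le16\Delta\,\eta^{-(1+\nu)K-1}\le\tfrac12.$$

Thus the altered problem belongs to $\mathcal H(\nu,1,1)$.

*The run on $f$.* The rule sees the same data at $x_0,\dots,x_k$, so its next trial point is $t_K$. On $[x_k,t_0]$ the function falls by an amount between $m/4$ and $m/2$. On each $[t_{i-1},t_i]$ it rises by at most $2\eta\Delta$. Since $K\le\ell$, the total rise is at most $\frac29\sigma\Delta<m/4$. Therefore

$$\varepsilon\le\Delta/2<f_{\min}\le f(t_i)<f(x_k)=\Delta\qquad(0\le i\le K).$$

So $t_K$ is accepted, and $L$ remains 0. Since $f(t_i)-s_ih_i<0$, the mirror image of Lemma 4 applies to $t_K,\dots,t_1$. The next $K-1$ iterations are advances, and their brackets have length at least $f_{\min}>\varepsilon$. The method performs at least $k+K$ iterations. Now (14) and (15) give the lower bound in (a).

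*Proof of the upper bounds.* Here $C$ denotes absolute constants.

*Up to the first crossing.* We show that if iterations $0,\dots,k-1$ neither cross nor stop the method, then

$$D_k:=\min\{\Delta_k,\,g_kw_k\}\le C2^{-k}. \tag{16}$$

None of these is a closing step, so $D$ does not increase. Let $j\le k$ be maximal such that the first $j$ iterations are advances with $\Delta<gw$. For each of them, (2) gives $g_+d+\Delta_+\le\Delta$, and hence

$$g_+w_+\Delta_+\le\frac{w_+}d\cdot\frac{\Delta^2}4 .$$

If $d\ge w/2$, then $w_+/d\le1<gw/\Delta$. Otherwise, at iteration $i$, we have $m\ge(1-2a_i)\Delta$ and $w_+/d\le gw/m$. In both cases $gw\Delta$ is multiplied by at most $1/(4(1-2a_i))$. Thus $D_j\le C2^{-j}$.

If $j<k$, iteration $j$ is a rejection or begins with $\Delta\ge gw$. Either way it ends with $\Delta\ge gw$, and advances and rejections preserve this. Each later iteration $i<k$ has $d=\xi_iw/2$, and multiplies $D=gw$ by at most $(1+a_i)/2$. This proves (16).

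A non-closing step has $D>\varepsilon/4$. So the method stops or crosses at an iteration $k_1\le\ell+O(1)$. If it crosses, the step has length at most 2, and therefore

$$b\le C2^{-k_1},\qquad p\ge b/2,\qquad w\le2. \tag{17}$$

*After the first run.* Let the first run have $K$ iterations. By Lemma 3(b), one more iteration stops the method or gives a regular state with $Qw\le2b$. From there $Qw$ at least halves in each iteration, by (4), until the closing step. By (17), the total number of iterations is at most

$$k_1+K+\max\{0,\log_2(8b/\varepsilon)\}+O(1)\le\ell+K+O(1). \tag{18}$$

*Length of the first run.* Let $q$ be the value of $g$ just after the first crossing. Every iteration of the run begins with $g>\max\{p,\varepsilon/8\}$. For $K\ge2$, apply the arithmetic–geometric mean inequality to the first $K-1$ ratios in (6). This gives

$$\Big(\frac{K-1}\Lambda\Big)^{K-1}\le\frac q{\max\{p,\varepsilon/8\}},\qquad \Lambda=O(\log\ell). \tag{19}$$

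For $\nu>0$, $|f'|$ stays at least $q/2$ over a distance $(q/2)^{1/\nu}$ from the new point. So (3) gives $(q/2)^{1+1/\nu}\le U-f_{\min}\le b$. Thus $q\le2b^{\nu/(1+\nu)}$, which also holds for $\nu=0$. By (17),

$$\max\{p,\varepsilon/8\}\ge\tfrac18\,b^{\nu/(1+\nu)}\varepsilon^{1/(1+\nu)}.$$

The right side of (19) is therefore at most $16\cdot2^{\ell/(1+\nu)}$. Hence $K\le\big(\frac1{1+\nu}+o(1)\big)\ell/\log_2\ell$, and (18) proves (a).

*The randomized rule.* Consider an iteration $k$ with no earlier crossing, and condition on the past. Let $\bar d$ be the step length before multiplication by $\xi_k$, and suppose that the step goes to the right. The trial point is uniform on an interval of length $a_k\bar d$ inside $[x,x+2\bar d]$.

On $[x,x+2\bar d]$ we have $f\ge U-2g\bar d$. So the points there with $f<U$ and $f'\ge\lambda g$ form a set of diameter at most $2\bar d/\lambda$. The probability of landing in it is at most $2/(a_k\lambda)$.

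Summing over $k\le\ell+O(1)$, a first crossing with $q/p\ge\lambda$ has probability $O(\ell^3/\lambda)$. By (19), $K\le1+\max\{2\Lambda,\log_2(q/p)\}$. Thus $K$ has expectation $O(\log\ell)$, and (18) proves (b). ■

*Remark 3.* Bisection on the sign of $f'$ certifies a bracket shorter than ε on $\mathcal H$ after $\ell/(1+\nu)+O(1)$ evaluations. So for a Lipschitz derivative, the hypothesis of [4], the worst case of the NB method is asymptotically at least twice that of bisection, however α is selected.

## 5 Bracket reduction for $n>1$

The lower bounds of Theorems 1 and 2 hold for every $n$. Replace each function $f$ of one variable by

$$f(x_1)+\tfrac\mu2(x_2^2+\dots+x_n^2),$$

with $\mu=0$ for $\mathcal H$, and start on the first axis. The iterates then stay on that axis.

For an upper bound we need (9) in $\mathbb R^n$.

**Lemma 6.** *Let $f:\mathbb R^n\to\mathbb R$ be μ-strongly convex with an $N$-Lipschitz gradient. If $m\le g^2/N$, then Case 1 occurs and (9) holds.*

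*Proof.* See Appendix A. ■

Consider the rule

$$m:=\begin{cases}2g^2/\mu,&\text{if }2g^2/\mu<\varepsilon,\\[2pt] (1-a_k)\min\{\Delta,\ g^2/N\},&\text{otherwise.}\end{cases} \tag{20}$$

The decrement $g^2/N$ is the one prescribed in [4, (4.28)] with $\beta=1$.

**Theorem 3.** *Let $\kappa\le2$, $0<\varepsilon\le B$, and let $n$ be arbitrary. On $\mathcal S(\mu,N,B)$, rule (20) keeps $f_{\min}$ in the bracket and has cost at most $T+C$, with $T$ as in Theorem 1 and $C$ an absolute constant. No rule has cost less than $T$.*

*Proof.* Only the assertions about (20) remain. Put $D:=\min\{\Delta,g^2/N\}$ and $\Psi:=D^{1-r}g^r$. Iterations that use the second line of (20) are in Case 1, so they leave $L$ unchanged.

If $D=\Delta$, Lemma 6 gives $c\Delta_+/\Delta+g_+/g\le1+2a_k$. By (8), $\Psi_+\le(1+2a_k)r^{2-r}\Psi$.

If $D=g^2/N$, put $h:=(1-a_k)/N$. The map $x\mapsto x-h\nabla f(x)$ is $(1-\mu h)$-Lipschitz. Applying it to $x$ and $x_+$ gives

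$$g_+/g\le1-\mu h\le\tfrac12(1+a_k)\le r(1+a_k).$$

Since $D_+\le g_+^2/N$, we get $\Psi_+\le(1+a_k)^2r^{2-r}\Psi$.

Hence $\Psi_k\le Cr^{(2-r)k}\Psi_0$. As $g^2\le2ND$ throughout, it follows that $g_k^2\le CN\rho^kB$. So the first line of (20) applies within $T+O(1)$ iterations, unless the method has stopped.

That step has length $2g/\mu$, so Case 2 occurs by strong convexity. The new bracket is shorter than ε. It contains $f_{\min}$ because $U-f_{\min}\le g^2/(2\mu)$. ■

## References

1. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Prog. **174**, 359–390 (2019)
2. Barré, M., Taylor, A., d'Aspremont, A.: Complexity guarantees for Polyak steps with momentum. In: Proc. 33rd Conference on Learning Theory (2020)
3. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
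4. Ben-Israel, A., Levin, Y.: The Newton bracketing method for convex minimization: convergence analysis. In: Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Chap. 4. Springer (2011)
5. den Boef, E., den Hertog, D.: Efficient line search methods for convex functions. SIAM J. Optim. **18**, 338–363 (2007)
6. He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231
7. Levin, Y., Ben-Israel, A.: The Newton bracketing method for convex minimization. Comput. Optim. Appl. **21**, 213–229 (2002)
8. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
9. Orseau, L., Hutter, M.: Line search for convex minimization. arXiv:2307.16560
10. Polyak, B.T.: Minimization of unsmooth functionals. Zh. Vychisl. Mat. Mat. Fiz. **9**, 509–521 (1969)
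11. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd Symposium on Foundations of Computer Science, 659–669 (1992)
12. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Prog. **161**, 307–345 (2017)
13. Wang, J., Chen, H., Xia, Y.: Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638

## Appendix A: Proof of Lemma 6

Put $h:=m/g^2\le1/N$. The descent lemma gives $\delta\ge m/2$, so Case 1 occurs. We may assume $\mu<N$, since the case $\mu=N$ follows by letting a smaller modulus increase to $N$.

Write $u:=\nabla f(x)$ and $v:=\nabla f(x_+)$, so that $x-x_+=hu$. The interpolation inequality of [12] states that

$$f(x)-f(x_+)-\langle v,hu\rangle\ge\frac{\|u-v\|^2+\mu N\|hu\|^2-2\mu\langle u-v,hu\rangle}{2(N-\mu)}. \tag{A1}$$

Put $\theta:=1-\delta/m$, $\gamma:=\|v\|/g$ and $\lambda:=\|u-v\|/g$. Then $\lambda\ge|1-\gamma|$ and $2\langle u-v,u\rangle=(1-\gamma^2+\lambda^2)g^2$. Dividing (A1) by $m=hg^2$ gives

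$$
\begin{aligned}
2(N-\mu)\,\theta&\le N(1-\gamma^2)-\Big(\frac1h-N\Big)\lambda^2-\mu Nh\\
&\le2N(1-\gamma)-\frac{(1-\gamma)^2}h-\mu Nh,\quad\text{since } h\le1/N,\\
&\le2\big(N-\sqrt{\mu N}\big)(1-\gamma).
\end{aligned}
$$

Since $(N-\mu)/(N-\sqrt{\mu N})=c$, this is (9). ■
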